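\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{\mathsf T}
\newcommand{\ii}{\mathrm i}
\newcommand{\E}{\mathbb E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Trade-off Between $L_2$ Performance and Peak Occupancy\\ for bittide Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lall, Ca\c{s}caval, Izzard and Spalink showed that the $L_2$ performance of bittide synchronization under proportional-integral (PI) control improves with network connectivity, and suggested this as a heuristic for avoiding buffer overflow. We determine how far the heuristic can be taken, in their linear zero-latency model, for graphs of bounded degree and worst-case bounded oscillator errors. For fixed gains, on every graph with $n$ nodes and algebraic connectivity at least $\lambda\in(0,1]$, the peak occupancy and the peak frequency error grow at least like $n^{c\sqrt\lambda}$. The same holds whenever all nodes apply one finite-dimensional linear time-invariant controller with integral action to their summed occupancies. For PI control we construct graphs, of sufficiently large constant degree, that attain an exponent $O(\sqrt\lambda)$. The least worst-case squared $L_2$ cost compatible with polylogarithmic buffers has order $(\log n/\log\log n)^2$ for fixed PI gains, and order $\log n/\log\log n$ if the integral gain may be lowered as $n$ grows.
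\end{abstract}

\section{Introduction}

In this paper, we study how the topology of a bittide network limits the size of its buffers. Each machine in such a network stores incoming frames in one elastic buffer per link. It corrects the frequency of its oscillator by feedback from the buffer occupancies. The network remains logically synchronous as long as no buffer becomes full or empty.

Lall, Ca\c{s}caval, Izzard and Spalink~\cite{res} analyzed a linear model of this mechanism under PI control, and computed the $L_2$ norm of the occupancies exactly. Its square is a quadratic form in the oscillator errors, determined by the resistance distances of the graph. The largest eigenvalue of this form, which we call the \emph{cost} $J$, is inversely proportional to the algebraic connectivity $\lambda_2$. They proposed choosing topologies that make the norm small, and noted that this is only a heuristic for preventing overflow. Overflow depends on the \emph{peak} occupancy, over all links, all times, and all oscillators within tolerance.

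We show that, at bounded degree and fixed gains, the two objectives conflict on every graph. A graph of diameter $D$ has peaks of order at least $\exp(cD\sqrt{\lambda_2})$, up to an additive constant. The bound persists if PI control is replaced by any other proper rational transfer function with a pole at the origin. Since $D$ is at least of order $\log n$, a bounded cost forces buffers of polynomial size.

We then construct graphs that show the square root is correct. They are expanders with pendant paths of many different lengths, and their degree is a large constant. Together, the two results show that the best peak available at fixed PI gains and large cost $J$ is
\[
n^{\Theta(1/\sqrt J)}\qquad\text{as } n\to\infty .
\]
Both bounds also track the integral gain as it tends to zero. The $L_2$ cost depends only on the product of that gain and $\lambda_2$, but the peak depends on how the product is split.

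\paragraph{Prior work.}
The bittide model was developed in~\cite{model}. Later papers compute steady-state occupancies under proportional control~\cite{steady}, and center the buffers with controllers that switch between phases~\cite{center,rotate}. Such controllers lie outside the time-invariant class considered here.

The PI dynamics are those of second-order consensus. Limits on mean-square performance on lattices appear in~\cite{coherence,dynamic}, and expanders are examined as a route to scalability in~\cite{expand}. Scale fragility~\cite{fragile} is a loss of stability in large networks, at higher order or on directed graphs. Our PI systems are always stable. Serial consensus~\cite{serial} has $\infty$-norm transient bounds that do not depend on network size, but uses information from two hops away. For general clock synchronization algorithms, adversarial drifts and delays force a skew between neighbors that is logarithmic in $D$~\cite{gcs}. Here the drifts are constant and there are no delays.

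Several ideas in our proofs come from other subjects. The wave equation is not bounded in the $\infty$-norm in more than one dimension~\cite{littman}. Finite propagation speed is a standard way to relate distances to spectra~\cite{cgt,ft}, and our lower bound refines the diameter bound of Alon and Milman~\cite{am} at bounded degree. We handle the damping with an iteration for subharmonic functions that goes back to Domar~\cite{domar}. The construction uses an effect known in structural acoustics, where many attached oscillators with distributed frequencies act as a damper~\cite{weaver,sinks}. We know of no published bound on the peak that is optimal over topologies.

\section{Modeling}

We use the continuous-time model of~\cite{res}, which neglects latency, sampling and quantization. The graph is simple, undirected and connected. It has $n\ge2$ nodes, diameter $D$ and maximum degree at most $\Delta$, so that
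\begin{equation}\label{eq:diam}
\log n\le D\log(1+\Delta).
\end{equation}
Its incidence matrix is $B$. The Laplacian $L=BB^\tp$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2\Delta$. The resistance distances are $R_{ij}=(e_i-e_j)^\tp L^\dag(e_i-e_j)$.

We measure the clock phases $\theta$ and frequencies $\omega=\dot\theta$ relative to a nominal clock. The constant vector $w$ holds the errors of the uncorrected oscillators. The vector $\delta$ holds the offsets of the buffers from their midpoints, and $r_i$ is the sum of the offsets at node $i$. With frequency corrections $u$, the model is
\begin{equation}\label{eq:model}
\dot\theta=w+u,\qquad \theta(0)=0,\qquad \delta=-B^\tp\theta,\qquad r=B\delta=-L\theta .
\end{equation}

\paragraph{Peak performance.}
Define
\[
P_\delta=\sup_{\norm w_\infty\le1}\ \sup_{t\ge0}\ \norm{\delta(t)}_\infty,
\qquad
P_\omega=\sup_{\norm w_\infty\le1}\ \sup_{t\ge0}\ \norm{\omega(t)}_\infty .
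\]
If the controller is linear and the oscillators have tolerance $\alpha$, then the buffers need length $2\alpha P_\delta$. The oscillators must be able to move $\alpha P_\omega$ away from the nominal frequency.

\section{Controllers}

Every node applies the same proper real rational transfer function $K(s)$ to $r_i$ to obtain $u_i$, starting from zero state. Writing hats for Laplace transforms, we have
\begin{equation}\label{eq:laplace}
\hat\theta(s)=\frac{z}{s^2}\,(z+L)^{-1}w,\qquad\text{where } z=\frac{s}{K(s)} .
\end{equation}
By the final value theorem, the buffers can return to their midpoints for all $w$ only if $K$ has a pole at the origin.

\paragraph{Proportional-integral control.}
Here $K(s)=a+b/s$ with $a,b>0$. We choose the unit of time so that $a=1$. This replaces $b$ by $b/a^2$, leaves $P_\omega$ unchanged, and multiplies $P_\delta$ by $a$. The dynamics become
\begin{equation}\label{eq:pi}
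\ddot\theta+L\dot\theta+bL\theta=0,\qquad\theta(0)=0,\qquad\dot\theta(0)=w .
\end{equation}
Theorem 3 of~\cite{res} states that $\int_0^\infty\norm{\delta(t)}_2^2\,dt=w^\tp L^\dag w/(2b)$. The maximum over $\norm w_2\le1$ is the cost
\[
J=\frac1{2b\lambda_2}.
\]
The cost also bounds the squared $L_2$ norm per node when $\norm w_\infty\le1$. Throughout, we fix an arbitrary $\bar b\ge1$ and consider gains $0<b\le\bar b$.

\section{System Behavior}

All proofs are collected in the Appendix.

\subsection{A Lower Bound for Every Graph}

We state the bound for controllers of the form $K(s)=K_0(s/b)$. PI control is the case $K_0(s)=1+1/s$, and a single fixed controller is the case $b=1$. Let
\[
\chi(b,\lambda)=\min\Bigl\{\sqrt{b\lambda},\ \frac{b}{\log(2+1/\lambda)}\Bigr\}.
\]

\begin{thm}\label{thm:lower}
Let $K_0$ be a proper real rational function with a pole at the origin. There is a constant $c>0$, depending only on $K_0$, $\bar b$ and $\Delta$, with the following property. For every $0<b\le\bar b$ and every connected graph of maximum degree at most $\Delta$, the system~\eqref{eq:model} with controller $K_0(s/b)$ satisfies
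\[
1+\min\{P_\delta,P_\omega\}\ \ge\ c\,\exp\bigl(c\,D\,\chi(b,\lambda_2)\bigr).
\]
\end{thm}

For fixed $b$ and $\Delta$, the quantity $\chi(b,\lambda_2)$ is at least a constant multiple of $\sqrt{\lambda_2}$. So for a fixed controller there are $c',c''>0$ such that
\begin{equation}\label{eq:fixed}
1+\min\{P_\delta,P_\omega\}\ \ge\ c'\exp\bigl(c'D\sqrt{\lambda_2}\bigr)\ \ge\ c'\,n^{c''\sqrt{\lambda_2}} .
\end{equation}
The errors that cause this are simple. Take two nodes at distance $D$. Give a fast oscillator to every node that is at least as close to the first as to the second, and a slow oscillator to the others.

The pole at the origin is essential. Under proportional control we have $\omega(t)=e^{-tL}w$, and so $P_\omega=1$ on every graph.

Under PI control the energy $\norm\omega_2^2+b\norm\delta_2^2$ is nonincreasing, so $P_\omega\le\sqrt n$. Thus~\eqref{eq:fixed} contains the bounded-degree estimate $D=O(\lambda_2^{-1/2}\log n)$ of~\cite{am}, and shows that the peak may replace $n$ in it.

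\subsection{Graphs That Attain the Bound}\label{sec:graphs}

\begin{thm}\label{thm:upper}
There are constants $\Delta_0$, $N_0$ and $C$, depending only on $\bar b$, with the following property. For all $0<b\le\bar b$, $0<\lambda\le1$ and integers $N\ge N_0$, there is a graph of maximum degree at most $\Delta_0$ with
\[
N\le n\le C(b\lambda)^{-3}N,\qquad \lambda_2\ge\lambda,\qquad \max_{i,j}R_{ij}\le C,
\]
on which the PI system~\eqref{eq:pi} satisfies
\[
\max\{P_\delta,P_\omega\}\ \le\ C\,(b\lambda)^{-8}\,n^{C\min\{\sqrt{b\lambda},\,b\}} .
\]
\end{thm}

We use the following consequence of Friedman's theorem~\cite{friedman}. For every $g$ there are $d$ and $N_0$ such that, for each $j\ge N_0$, some simple $d$-regular graph $X_j$ on $j$ nodes has algebraic connectivity at least $g$. We take $g$ to be a large constant.

When $\lambda$ is not small, the graph $X_N$ suffices. Otherwise we choose a constant integer $k$, an integer $h$ of order $b^{-1/2}$, and an integer $\ell$ of order $\lambda^{-1/2}$. The construction has three steps.

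\begin{enumerate}
\item[i)] A \emph{cell} consists of a \emph{hub} $X_{h\ell^2}$ with pendant paths. Mark $\ell^2$ of the hub nodes, and label them by the pairs $(i,j)$ with $0\le i,j<\ell$. To node $(i,j)$ attach $k$ paths, each with $\ell+i+j$ new nodes.
\item[ii)] The graph $G_0$ consists of $N$ cells, indexed by the nodes of $X_N$. Whenever two cells are adjacent in $X_N$, join each hub node of one to the corresponding hub node of the other.
\item[iii)] The graph $G$ is the Cartesian product of $G_0$ and $X_{\ell^2}$.
\end{enumerate}

The intuition is that~\eqref{eq:pi} is a wave equation whose slow waves are only lightly damped. On an expander, waves from exponentially many nodes can converge on one node. The paths absorb these waves, and their lengths are spread out so that few of them resonate at any one frequency. The last step serves only to bound the resistance distances.

\subsection{The Trade-off}

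Consider PI control, and fix $\Delta\ge\Delta_0$. Let $\gamma(b,\lambda)$ be the infimum of those $\gamma\ge0$ for which there are arbitrarily large graphs with maximum degree at most $\Delta$, $\lambda_2\ge\lambda$ and $P_\delta\le n^\gamma$.

\begin{cor}\label{cor:exp}
There are $c,C>0$, depending only on $\bar b$ and $\Delta$, such that for $0<b\le\bar b$ and $0<\lambda\le1$,
\[
c\,\min\Bigl\{\sqrt{b\lambda},\frac b{\log(2+1/\lambda)}\Bigr\}\ \le\ \gamma(b,\lambda)\ \le\ C\min\bigl\{\sqrt{b\lambda},\,b\bigr\}.
\]
In particular, $\gamma(b,\lambda)=\Theta(\sqrt{b\lambda})$ when $\lambda\log^2(2+1/\lambda)\le b$, and $\gamma(b,1)=\Theta(b)$.
\end{cor}

\begin{cor}\label{cor:polylog}
Consider sequences of PI systems~\eqref{eq:pi} with $n\to\infty$, maximum degree at most $\Delta$, and $P_\delta\le(\log n)^{O(1)}$.
\begin{enumerate}
\item[i)] If $b$ is fixed, then $J=\Omega\bigl((\log n/\log\log n)^2\bigr)$.
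\item[ii)] If $b\in(0,\bar b]$ may depend on $n$, then $J=\Omega(\log n/\log\log n)$.
\end{enumerate}
For $\Delta\ge\Delta_0$, each of these orders is attained by some such sequence.
\end{cor}

Both corollaries also hold with $P_\omega$ in place of $P_\delta$.

\paragraph{The role of the graph.}
Extra edges never increase the $L_2$ norm~\cite{res}, but they can greatly increase the peak. Fix $b$, start from a sequence attaining Corollary~\ref{cor:polylog}(i), and add the edges of $X_n$. The degree remains bounded and $J$ falls to a constant. By~\eqref{eq:fixed}, the peak occupancy rises from polylogarithmic to polynomial in $n$. This is a transient counterpart of Braess's paradox for oscillator networks~\cite{braess}.

The graphs of Theorem~\ref{thm:upper} have bounded resistance distances. Small peaks are therefore compatible with good $L_2$ performance when only two oscillators are perturbed. The conflict is with the worst case over $w$.

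\paragraph{The role of the controller.}
A large cost $J$ can be spent on a less connected graph or on a smaller integral gain. The formula for $J$ does not distinguish between these. By Corollary~\ref{cor:exp}, the first choice gives at best an exponent of order $J^{-1/2}$, while the second gives one of order $J^{-1}$. Since $\chi(b,\lambda_2)$ is always at least a constant multiple of $b\lambda_2$, no combination of the two achieves a smaller order.

\section{Conclusions}

We have determined the order of the best peak exponent that a bounded-degree bittide network can achieve at a given large $L_2$ cost under PI control. The results concern the linear zero-latency model and worst-case oscillator errors. We have not optimized the constants, and the degree in the construction is large.

Two questions remain. The bounds of Corollary~\ref{cor:exp} can differ by a logarithmic factor when $b$ and $\lambda$ tend to zero together. Also, because of the prefactor in Theorem~\ref{thm:upper}, we have not determined the least cost at which the peaks can be bounded independently of $n$.

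\section*{Appendix: Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the quantities allowed in the theorem being proved. We use $\norm L_\infty\le2\Delta$ for the induced $\infty$-norm, and the following elementary estimate.

\begin{lem}\label{lem:heat}
If $\one^\tp x=0$ and $0\le\varepsilon\le\lambda_2/2$, then for all $t\ge0$,
\[
\norm{e^{-tL}x}_\infty\le n^{\varepsilon/\lambda_2}e^{-2\varepsilon t}\norm x_\infty .
\]
\end{lem}
\begin{proof}
The left side is at most $\norm x_\infty$, because $e^{-tL}$ is stochastic. Passing through the $2$-norm shows that it is also at most $\sqrt n\,e^{-\lambda_2t}\norm x_\infty$. Take the geometric mean of these bounds, with weight $2\varepsilon/\lambda_2$ on the second.
\end{proof}

\subsection*{The lower bound}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Let $A=1+\min\{P_\delta,P_\omega\}$, which we may assume is finite. Choose nodes $x,y$ at distance $D$. Set $w_i=1$ if $i$ is at least as close to $x$ as to $y$, and $w_i=-1$ otherwise. Let $v=(e_x-e_y)/2$. For $j<D/2$, the vector $w$ is constant on the balls of radius $j$ about $x$ and about $y$. Hence
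\begin{equation}\label{eq:moments}
v^\tp w=1,\qquad v^\tp L^jw=0\quad\text{for }1\le j<D/2 .
\end{equation}
Define the rational function
\[
S(z)=v^\tp L(z+L)^{-1}w=1-z\,v^\tp(z+L)^{-1}w .
\]
Its poles lie among $-\lambda_2,\dots,-\lambda_n$, and $S(0)=1$ because $v^\tp\one=0$. We will show that, unless $A$ is large, $S$ is too small around the origin for this value to be possible.

\emph{Step 1: a bound inside the spectral gap.}
For $|z|\le\lambda_2/2$ we have $S(z)=1-z\int_0^\infty e^{-zt}v^\tp e^{-tL}w\,dt$. We may subtract the mean from $w$ in this integral, which leaves a vector of $\infty$-norm at most $2$. Lemma~\ref{lem:heat} with $\varepsilon=|z|$ then gives
\begin{equation}\label{eq:crude}
|S(z)|\le3\,n^{|z|/\lambda_2}\qquad\text{for }|z|\le\lambda_2/2 .
\end{equation}

\emph{Step 2: a bound from the peak.}
Let $Y(t)=t-v^\tp\theta(t)$. By~\eqref{eq:laplace},
\[
\hat Y(s)=s^{-2}S\bigl(s/K(s)\bigr).
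\]
We have $|v^\tp\theta(t)|\le P_\omega t$. Summing along a shortest path from $x$ to $y$ also gives $|v^\tp\theta(t)|\le P_\delta D$. So $|Y(t)|\le A(t+D)$, and the Laplace integral of $Y$ converges for $\Re s>0$.

Since $K_0$ is proper, there is a constant $s_0\ge1$ such that $|K(s)/s|\le1/(2e\Delta)$ whenever $\Re s=s_0$ and $b\le\bar b$. On this line, the Neumann series and~\eqref{eq:moments} give
\[
\bigl|S(s/K(s))\bigr|\le\sum_{j\ge D/2}e^{-j}\le2e^{-D/2}.
\]
Inverting the transform along the line yields $|Y(t)|\le e^{s_0(t-t_0)}$, where $t_0=D/(2s_0)$. We use this bound for $t\le t_0$, and the bound $|Y(t)|\le A(1+2s_0)t$ for $t\ge t_0$. For $\xi=\Re s\in(0,1/2]$ we obtain
\[
|\hat Y(s)|\le2e^{-\xi t_0}+A(1+2s_0)\,\frac{4}{\xi^2}\,e^{-\xi t_0/2},
\]
and therefore
\begin{equation}\label{eq:cone}
\bigl|S(s/K(s))\bigr|\le CA\Bigl(\frac{|s|}{\Re s}\Bigr)^2e^{-cD\Re s}\qquad\text{for }0<\Re s\le\tfrac12 .
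\end{equation}

\emph{Step 3: the symmetry due to the integrator.}
The function $\sigma/K_0(\sigma)$ has a zero of some order $p\ge2$ at the origin. Taking a $p$th root and inverting, we find $\beta\ne0$ and an analytic function $\sigma(\zeta)=\zeta+O(\zeta^2)$ with
\[
\sigma(\zeta)/K_0(\sigma(\zeta))=\beta\zeta^p .
\]
Choose constants $\kappa\ge1$ and $0<\rho_0\le\min\{1/(2\kappa),1/(4\bar b)\}$ such that $\sigma$ is defined and $|\sigma(\zeta)-\zeta|\le\kappa|\zeta|^2/2$ for $|\zeta|\le\rho_0$. Put
\[
f(\zeta)=S(b\beta\zeta^p).
\]
Then $f(\zeta)=S(s/K(s))$ for $s=b\sigma(\zeta)$.

Call $\zeta$ \emph{good} if $0<|\zeta|\le\rho_0$ and $\Re\zeta\ge\kappa|\zeta|^2$. At a good point, $\Re\sigma\ge\frac12\Re\zeta$ and $|\sigma|\le2|\zeta|$. So~\eqref{eq:cone} gives constants $C_1\ge3$ and $c_1>0$ with
\begin{equation}\label{eq:good}
|f(\zeta)|\le C_1A\Bigl(\frac{|\zeta|}{\Re\zeta}\Bigr)^2e^{-c_1bD\Re\zeta}\qquad\text{for good }\zeta .
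\end{equation}
The function $f$ is invariant under rotation by $2\pi/p$, and such rotations move any point into the sector $|\arg\zeta|\le\pi/p$. Suppose $0<|\zeta|\le\rho_0$. If $p\ge3$, the rotated point is always good. If $p=2$, it is good unless $|\Re\zeta|<\kappa|\zeta|^2$.

\emph{Step 4: the remaining points.}
Let
\[
\rho=c_0\min\Bigl\{\sqrt{\lambda_2/b},\ \frac1{\log(2+1/\lambda_2)}\Bigr\},
\]
where $c_0$ is a small constant. Note that $\rho\le c_0/\log2$. We take $c_0$ small enough that $2\rho\le\rho_0$, $4b|\beta|\rho^2\le\lambda_2/2$ and $16\kappa c_0\le1$. Then $f$ is analytic on a neighborhood of the disc $|\zeta|\le2\rho$, and
\[
\psi(\zeta)=\max\Bigl\{0,\ \log\frac{|\zeta^2f(\zeta)|}{C_1A}\Bigr\}
\]
is subharmonic there. Let $M(\tau)$ be the maximum of $\psi$ on $|\zeta|\le\tau$. By~\eqref{eq:crude} and~\eqref{eq:diam},
\[
M(2\rho)\le Cb\rho^2D/\lambda_2 .
\]
By Step 3, within this disc $\psi$ vanishes outside the strip $|\Re\zeta|<4\kappa\rho^2$. The strip covers at most a fraction $1/\pi$ of any disc of radius $\rho_1=16\kappa\rho^2$. The mean value inequality over such discs gives $M(\tau)\le M(\tau+\rho_1)/\pi$ whenever $\tau+\rho_1\le2\rho$. Applying this $\lfloor\rho/\rho_1\rfloor$ times, we obtain
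\begin{equation}\label{eq:fill}
M(\rho)\le\pi e^{-1/(16\kappa\rho)}M(2\rho)\le Cb\rho^2D .
\end{equation}
The last step uses $e^{-1/(16\kappa\rho)}\le(2+1/\lambda_2)^{-1}\le\lambda_2$.

\emph{Step 5: averaging.}
By subharmonicity and the rotational symmetry,
\[
0=\log|f(0)|\le\frac p{2\pi}\int_{-\pi/p}^{\pi/p}\log|f(\rho e^{\ii\phi})|\,d\phi .
\]
Where $\cos\phi\ge\kappa\rho$, inequality~\eqref{eq:good} bounds the integrand by
\[
\log(C_1A)+2\log\sec\phi-c_1bD\rho\cos\phi .
\]
This includes the angles with $\cos\phi\ge1/2$, which form at least two thirds of the interval. The function $\log\sec\phi$ is integrable. The angles with $\cos\phi<\kappa\rho$ form a fraction at most $\kappa\rho$ of the interval, and there the integrand is at most $\log(C_1A)+2\log(1/\rho)+M(\rho)$. Using~\eqref{eq:fill}, we conclude that
\[
\log A\ \ge\ \tfrac13c_1bD\rho-CbD\rho^3-C .
\]
These constants do not depend on $c_0$. Decreasing $c_0$ if necessary, we have $\log A\ge c_1bD\rho/6-C$. Since $b\rho=c_0\chi(b,\lambda_2)$, the theorem follows. \qed

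\subsection*{The upper bound}

From here on the controller is PI. A constant vector $w$ gives $\omega=w$ and $\delta=0$. To bound the peaks, it therefore suffices to treat $w$ with $\one^\tp w=0$ and $\norm w_\infty\le2$, and then to add $1$ to the frequency bound. We begin with the case of a small integral gain.

\begin{lem}\label{lem:small}
If $2b\le\lambda_2$, then $P_\omega\le1+2n^{b/\lambda_2}$ and $P_\delta\le2n^{b/\lambda_2}/b$.
\end{lem}
\begin{proof}
On $\one^\perp$ define the norm $\norm x_*=\sup_{t\ge0}e^{2bt}\norm{e^{-tL}x}_\infty$. Lemma~\ref{lem:heat} gives $\norm x_\infty\le\norm x_*\le n^{b/\lambda_2}\norm x_\infty$, and by definition $\norm{e^{-tL}x}_*\le e^{-2bt}\norm x_*$. With $y=\omega+L\theta$, the dynamics are
\[
\dot\omega=-(L-b)\omega-by,\qquad\dot y=-by+b\omega,\qquad\omega(0)=y(0)=w .
\]
By variation of constants, $F=\max\{\norm\omega_*,\norm y_*\}$ satisfies
\[
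e^{bt}F(t)\le\norm w_*+b\int_0^te^{b\tau}F(\tau)\,d\tau .
\]
Gr\"onwall's inequality gives $F(t)\le\norm w_*\le2n^{b/\lambda_2}$. Finally, $\dot\theta=-L\theta+y$ implies $\norm{\theta(t)}_*\le\norm w_*/(2b)$, and $\norm\delta_\infty\le2\norm\theta_\infty$.
\end{proof}

In the main case we bound the resolvent in~\eqref{eq:laplace} for imaginary $s$. Define
\[
\mathcal Z=\bigl\{z\ne0:\ -|z|^2\Re z\le b\,(\Im z)^2\bigr\}.
\]
If $s=\ii\nu\ne0$, then $1/z=-b/\nu^2-\ii/\nu$, and so $z\in\mathcal Z$. The set $\mathcal Z$ does not meet $(-\infty,0]$, and adding a nonnegative real number maps it into itself. We can write each $z\in\mathcal Z$ as
\[
z=2\cosh q-2,\qquad q=\eta+\ii\mu,\qquad\eta>0,\quad|\mu|\le\pi .
\]

\begin{lem}\label{lem:geom}
For $z\in\mathcal Z$, with constants depending only on $\bar b$:
\begin{enumerate}
\item[i)] $|z+x|\ge c\min\{x,x^{3/2}\}$ for all $x>0$;
\item[ii)] $-\Re z\le b$ and $-\Re z\le3(b\bar b)^{1/2}\Re(1-e^{-q})$;
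\item[iii)] $\mu^2\le|q||\mu|\le C\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
If $|z+x|<x/2$, then $-\Re z>x/2$, and so $(\Im z)^2\ge x^3/(8b)$. This proves (i). The bound $-\Re z\le b$ is immediate from the definition. Next, we have
\[
\Im z=2\sinh\eta\sin\mu,\qquad|z|=2(\cosh\eta-\cos\mu)\ge\sin^2\mu .
\]
If $\Re z<0$, then $(\Re z)^2|z|\le b(\Im z)^2$. Hence in all cases
\begin{equation}\label{eq:sinh}
-\Re z\le2\sqrt b\,\sinh\eta .
\end{equation}
If $e^\eta\le2$, then $2\sinh\eta\le3(1-e^{-\eta})$. Otherwise $b\le2b(1-e^{-\eta})$. Since $1-e^{-\eta}\le\Re(1-e^{-q})$, this proves (ii).

For $\eta\le1$, inequality~\eqref{eq:sinh} gives
\[
4\mu^2/\pi^2\le2(1-\cos\mu)=-\Re z+2(\cosh\eta-1)\cos\mu\le C\eta .
\]
For $\eta\ge1$ we have $\mu^2\le\pi^2\eta$. Now (iii) follows from $|q||\mu|\le\pi\eta+\mu^2$.
\end{proof}

Let $L_m$ be the principal submatrix of the Laplacian on a pendant path with $m$ nodes, numbered away from the hub. By the Cauchy--Schwarz inequality, its eigenvalues are at least $1/m^2$. The solution of $(z+L_m)x=e_1$ is $x_j=\cosh((m+\frac12-j)q)/\cosh((m+\frac12)q)$. Therefore
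\begin{equation}\label{eq:path}
e_1^\tp(z+L_m)^{-1}e_1=e^{-q}+V_m,
\end{equation}
where
\[
V_m=(1-T_m)\sinh q,\qquad T_m=\tanh\bigl((m+\tfrac12)q\bigr).
\]
The term $e^{-q}$ is the response of an infinite path, and $V_m$ is due to reflection at the far end. The next lemma shows that the reflections nearly cancel.

\begin{lem}\label{lem:avg}
Let $\ell\ge2$, and let $\E$ denote the average over $m=\ell+i+j$ with $0\le i,j<\ell$. There is $C_0$, depending only on $\bar b$, such that for all $z\in\mathcal Z$ and all such $m$,
\[
|V_m|\le C_0,\qquad|\E V_m|\le C_0/\ell,\qquad\E|V_m|^2\le C_0/\ell .
\]
\end{lem}
\begin{proof}
If $\ell|q|\le1/6$, then $|T_m|\le\tan\frac12<1$. So $|V_m|\le C/\ell$, and all three bounds hold. Suppose then that $\ell|q|>1/6$. By conjugation we may take $\mu\ge0$. We use
\[
|\sinh q|\le|q|e^\eta,\qquad1-T_m=\frac2{e^{(2m+1)q}+1}.
\]
With Lemma~\ref{lem:geom}(iii), these give the first bound:
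\[
|V_m|\le\frac{2|q|}{e^{2m\eta}-1}\le\frac{|q|}{\ell\eta}\le\frac1\ell+\frac{C}{\ell|q|}\le C .
\]

For the mean, expanding in a geometric series gives
\[
\E(1-T_m)=2\sum_{j\ge1}(-1)^{j-1}e^{-j(2\ell+1)q}\varphi_j^2,
\qquad\varphi_j=\frac1\ell\sum_{l=0}^{\ell-1}e^{-2ljq}.
\]
We have $|\varphi_j|\le1$ and $|\varphi_j|\le e^{j\eta}/(\ell|\sinh jq|)$. Let $d_j$ be the distance from $jq$ to $\ii\pi\mathbb Z$. Then $|\sinh jq|^2=\sinh^2j\eta+\sin^2j\mu\ge d_j^2/4$. Since $j(2\ell-1)-1\ge j\ell$, it follows that
\[
e^\eta\,|\E(1-T_m)|\le2\sum_{j\ge1}e^{-j\ell\eta}\min\Bigl\{1,\frac4{\ell^2d_j^2}\Bigr\}.
\]
Group the indices $j$ according to the point $\ii\pi l$ nearest to $jq$, breaking ties arbitrarily. In the group $l=0$ we have $d_j=j|q|$, so this group contributes at most $C/(\ell|q|)^2$.

Groups with $l\ge1$ occur only if $\mu>0$, and in such a group $j\mu\ge(l-\frac12)\pi\ge l$. The points $jq$ lie on a line with spacing $|q|$. So the minima within one group sum to at most $2+C/(\ell|q|)^2\le C$. These groups together contribute at most
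\[
C\sum_{l\ge1}e^{-l\ell\eta/\mu}\le\frac{C\mu}{\ell\eta}\le\frac C{\ell|q|},
\]
again by Lemma~\ref{lem:geom}(iii). Hence $e^\eta|\E(1-T_m)|\le C/(\ell|q|)$. This gives $|\E V_m|\le C/\ell$, and also $|\E T_m|\le C$.

For the last bound we use the identity $|1-\tanh x|^2=4\Re(\tanh x)/(e^{4\Re x}-1)$, valid for $\Re x>0$. It shows that $\Re T_m>0$ and that
\[
|V_m|^2\le\frac{4|q|^2}{e^{4\ell\eta}-1}\Re T_m
\le\frac{4(\eta^2+C\eta)}{8\ell^2\eta^2+4\ell\eta}\Re T_m\le\frac C\ell\Re T_m .
\]
Averaging over $m$ completes the proof.
\end{proof}

We can now fix the parameters of Section~\ref{sec:graphs}. Set
\[
k=\lceil6\bar b\rceil,\qquad h=\bigl\lfloor(\bar b/b)^{1/2}\bigr\rfloor,\qquad
g=\bar b+k(C_0+3),\qquad\varepsilon=\frac{2kC_0}{h\ell}.
\]
The constant $g$ determines $d$ and $N_0$, and we let $\Delta_0=3d+k$.

Let $L_H$ be the Laplacian of the hub $X_{h\ell^2}$, and let $\Pi$ be the diagonal projection onto its marked nodes. Let $V$ be the diagonal matrix with entry $V_{\ell+i+j}$ at marked node $(i,j)$, and zero elsewhere. By~\eqref{eq:path}, eliminating the paths from $z$ plus the Laplacian of a cell leaves the Schur complement
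\[
H(z)=L_H+z+k(1-e^{-q})\Pi-kV .
\]

\begin{lem}\label{lem:hub}
For $z\in\mathcal Z$ and $\tau\ge0$, we have $\norm{e^{-\tau H(z)}}_2\le e^{\varepsilon\tau}$.
\end{lem}
\begin{proof}
It suffices to show that $\Re x^*H(z)x\ge-\varepsilon\norm x_2^2$ for all complex $x$. Write $x=x_0+x_1$, with $x_0$ constant and $x_1\perp\one$. Then
\[
x^*L_Hx\ge g\norm{x_1}_2^2,\qquad\norm{\Pi x}_2^2\ge\frac{\norm{x_0}_2^2}{2h}-\norm{x_1}_2^2 .
\]
We have $k/(2h)\ge3(b\bar b)^{1/2}$ and $0\le\Re(1-e^{-q})\le2$. So Lemma~\ref{lem:geom}(ii) gives
\[
\Re x^*\bigl(z+k(1-e^{-q})\Pi\bigr)x\ge-(\bar b+2k)\norm{x_1}_2^2 .
\]
The marked nodes form a fraction $1/h$ of the hub, so Lemma~\ref{lem:avg} gives
\begin{align*}
|x^*Vx|&\le\frac{C_0}{h\ell}\norm{x_0}_2^2+2\Bigl(\frac{C_0}{h\ell}\Bigr)^{1/2}\norm{x_0}_2\norm{x_1}_2+C_0\norm{x_1}_2^2\\
&\le\frac{2C_0}{h\ell}\norm{x_0}_2^2+(C_0+1)\norm{x_1}_2^2 .
\end{align*}
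When these estimates are combined, the terms in $x_1$ cancel by the choice of $g$. What remains is $-\varepsilon\norm{x_0}_2^2$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
Let $C_*=19+6k$ and $\ell=\lfloor(C_*\lambda)^{-1/2}\rfloor$. Choose a constant $\lambda_0>0$ such that $\lambda\le\lambda_0$ implies $\ell\ge2$, $\ell^2\ge N_0$ and $\varepsilon\le1/2$.

If $\lambda>\min\{\lambda_0,b\}$, we use the graph $X_N$. It has $\lambda_2\ge g\ge2\bar b$ and $R_{ij}\le2/g$. In this range $b\le C\sqrt{b\lambda}$, so Lemma~\ref{lem:small} proves the theorem.

Otherwise $\sqrt{b\lambda}\le b$, and we use the graph $G$. Its degree is at most $\Delta_0$. Put $Q=h\ell$. Then $Q$ is within constant factors of $(b\lambda)^{-1/2}$, and
\[
N\le n\le CQ^5N,\qquad\varepsilon\le C\sqrt{b\lambda}.
\]
We write $L_0$ and $L$ for the Laplacians of $G_0$ and $G$.

\emph{Step 1: connectivity and resistance.}
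The hub nodes of $G_0$ induce the Cartesian product of $X_{h\ell^2}$ and $X_N$, whose algebraic connectivity is at least $1$. Let $x$ be a real vector on $G_0$, shifted to have mean zero over the hub nodes. The sum of $x_i^2$ over the hub nodes is then at most $x^\tp L_0x$.

If $j$ lies on a path attached at $i$, then $x_j^2\le2x_i^2+6\ell\,\mathcal E$, where $\mathcal E$ is the sum of the squared differences along that path. Each path has at most $3\ell$ nodes, so
\[
\norm x_2^2\le(1+6k\ell+18\ell^2)\,x^\tp L_0x\le C_*\ell^2\,x^\tp L_0x .
\]
Thus $G_0$, and hence $G$, has $\lambda_2\ge1/(C_*\ell^2)\ge\lambda$.

Now split $e_i-e_j$ on $G$ into its average along the factor $X_{\ell^2}$ and a remainder. The average has squared $2$-norm at most $2/\ell^2$. The remainder lies in an orthogonal invariant subspace on which $L\ge1$. Therefore $R_{ij}\le2C_*+2$.

\emph{Step 2: the resolvent on $G_0$.}
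Call a vector \emph{balanced} if its entries sum to zero over the $N$ copies of each node. Balanced vectors form an invariant subspace of $L_0$. Let $z\in\mathcal Z$, let $w$ be balanced, and let $x=(z+L_0)^{-1}w$.

By Lemma~\ref{lem:geom}(i), each path satisfies
\begin{equation}\label{eq:pathnorm}
\norm{(z+L_m)^{-1}}_\infty\le\sqrt m\,\norm{(z+L_m)^{-1}}_2\le C\ell^4 .
\end{equation}
Let $L'$ be the Laplacian of $X_N$. Eliminating the paths shows that the hub part $x_H$ of $x$ satisfies
\[
\bigl(H(z)\otimes I+I\otimes L'\bigr)x_H=\tilde w,
\]
where $\norm{\tilde w}_\infty\le C\ell^4\norm w_\infty$. The vector $\tilde w$ is balanced, because the elimination is the same in every cell. Lemma~\ref{lem:hub} on the first factor and Lemma~\ref{lem:heat} on the second give
\[
\bigl\lVert\bigl(e^{-\tau H(z)}\otimes e^{-\tau L'}\bigr)\tilde w\bigr\rVert_\infty
\le(h\ell^2)^{1/2}e^{\varepsilon\tau}\cdot N^\varepsilon e^{-2\varepsilon\tau}\norm{\tilde w}_\infty .
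\]
This semigroup therefore decays on balanced vectors, and its integral over $\tau\ge0$ is the inverse on that subspace. Since $1/\varepsilon\le CQ$, we get $\norm{x_H}_\infty\le CQ^2N^\varepsilon\norm{\tilde w}_\infty$. Recovering the values on the paths with~\eqref{eq:pathnorm}, we obtain
\begin{equation}\label{eq:res0}
\norm{(z+L_0)^{-1}w}_\infty\le CQ^{10}N^\varepsilon\norm w_\infty .
\end{equation}

\emph{Step 3: the resolvent on $G$.}
Let $y_1,\dots,y_{\ell^2}$ be orthonormal Laplacian eigenvectors of $X_{\ell^2}$, with eigenvalues $\nu_j\ge0$. A balanced vector on $G$ has the form $w=\sum_jw_j\otimes y_j$, where each $w_j$ is balanced and $\norm{w_j}_\infty\le\ell\norm w_\infty$. We have
\[
(z+L)^{-1}w=\sum_j(z+\nu_j+L_0)^{-1}w_j\otimes y_j .
\]
Each $z+\nu_j$ lies in $\mathcal Z$. So by~\eqref{eq:res0} this vector has $\infty$-norm at most $CQ^{13}N^\varepsilon\norm w_\infty$.

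Suppose instead that $w\perp\one$ takes the same values in all $N$ copies. Then so does $x=(z+L)^{-1}w$. Lemma~\ref{lem:geom}(i) and Step 1 give
\[
\norm x_\infty\le N^{-1/2}\norm x_2\le C\ell^3N^{-1/2}\norm w_2\le CQ^6\norm w_\infty .
\]
Averaging over the copies splits any $w\perp\one$ into parts of these two kinds, each with $\infty$-norm at most $2\norm w_\infty$. Hence
\begin{equation}\label{eq:res}
\norm{(z+L)^{-1}w}_\infty\le CQ^{13}N^\varepsilon\norm w_\infty\qquad\text{for }z\in\mathcal Z,\ w\perp\one .
\end{equation}

\emph{Step 4: the time domain.}
Let $w\perp\one$ with $\norm w_\infty\le2$. Each polynomial $s^2+\lambda_js+b\lambda_j$ with $j\ge2$ is Hurwitz, so $\theta$ and its derivatives decay exponentially. By~\eqref{eq:laplace},
\[
\hat\theta(\ii\nu)=(b+\ii\nu)^{-1}(z+L)^{-1}w,\qquad z=-\nu^2/(b+\ii\nu).
\]
For $|\nu|\ge\max\{\bar b,8\Delta_0\}$ we have $|z|\ge4\Delta_0$, and the Neumann series gives $\norm{\hat\theta(\ii\nu)}_\infty\le4/\nu^2$. For the other $\nu\ne0$ we use~\eqref{eq:res} and $1/b\le CQ^2$. Fourier inversion now yields
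\[
\sup_t\norm{\theta(t)}_\infty\le CQ^{15}N^\varepsilon\le C(b\lambda)^{-8}n^{C\sqrt{b\lambda}} .
\]
This bounds $P_\delta$.

To bound $P_\omega$, let $\Theta_j$ be the supremum over $t$ of the $\infty$-norm of the $j$th derivative of $\theta$. Taylor's formula gives $\Theta_1\le2\Theta_0/\tau+\tau\Theta_2/2$ for all $\tau>0$. Equation~\eqref{eq:pi} gives $\Theta_2\le2\Delta_0(\Theta_1+\bar b\,\Theta_0)$. Taking $\tau=1/(2\Delta_0)$ shows that $\Theta_1\le C\Theta_0$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:exp}.}
The function $\chi(b,\lambda)$ is increasing in $\lambda$, so the lower bound follows from Theorem~\ref{thm:lower} and~\eqref{eq:diam}. The upper bound follows from Theorem~\ref{thm:upper} by letting $N\to\infty$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:polylog}.}
Theorem~\ref{thm:lower} and~\eqref{eq:diam} give $\chi(b,\lambda_2)=O(\log\log n/\log n)$. Since $\lambda_2\le2\Delta$, we have $\chi\ge cJ^{-1/2}$ for fixed $b$, and $\chi\ge cJ^{-1}$ uniformly for $b\le\bar b$. This proves the lower bounds.

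To attain them, let $\vartheta=\log\log N/\log N$. Apply Theorem~\ref{thm:upper} with $\lambda=\vartheta^2$ in case (i), and with $\lambda=1$ and $b=\vartheta$ in case (ii). In both cases $\log n\sim\log N$ and the peaks are polylogarithmic in $n$. The cost is at most $1/(2b\lambda)$, which has the stated order. \qed

\end{document}
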